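# One-loop shift of the Bethe–Peierls transition for the Ising model on random covers of $\mathbb Z^d$, $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ferromagnetic Ising model on a random $M$-fold cover of $\mathbb Z^d$, $d\ge 3$. Such covers are the diagrams of the field theory of Efetov, Parisi and Slanina, and powers of $1/M$ count loops around the Bethe–Peierls approximation. We prove that for $\tanh\beta=(1+s/M)/(2d-1)$, with $s$ fixed and $M$ large, the model is disordered if $s<\kappa$ and ordered if $s>\kappa$, where $\kappa$ is explicit. For quenched covers this determines the critical temperature up to $o(1/M)$. For annealed covers $\kappa$ is the one-loop coefficient of Parisi and Slanina. The quenched coefficient is strictly smaller.

*Keywords:* Ising model, Bethe–Peierls approximation, graph covers, critical temperature

PACS numbers: 05.50.+q

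---

An expansion around a mean-field solution can be read in two ways. It may be a recipe for improving estimates on a given lattice. It may also be an asymptotic statement about a family of models with a small parameter, and then each coefficient is either right or wrong. We take the second view of the expansion around the Bethe–Peierls (BP) approximation [1].

The leading order is well understood. For ferromagnets on locally tree-like graphs the BP free energy is exact [2]. This does not locate the transition of an infinite graph, since covers of a strip can be locally tree-like and never order.

Corrections from loops of all lengths were computed by Montanari and Rizzo [3]. Parisi and Slanina [5], following Efetov [4], obtained them from a field theory whose diagrams are the covers of the lattice. Both works estimated the shift of the transition temperature. Neither had a small parameter, the two answers differed by a factor, and their relation was left open in [5]. The degree $M$ of the cover was later recognised as the missing parameter [6, 7]. The resulting $M$-layer expansion is now applied to many critical phenomena, and a long-wavelength form of the Ising shift is derived perturbatively in [8].

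We know of no earlier proof of a loop correction to the transition temperature in this expansion. Path expansions bound the critical temperature from above by its BP value [9, 10]. The sharpest bounds in the other direction use reflection positivity [11, 12], which a typical cover lacks. For long-range models, the mean-field limit of the Ising critical point is proved in [13], and first corrections for spread-out walks and percolation above the upper critical dimension in [14].

Our aim is to prove the first correction in every dimension $d\ge3$. Attach a permutation of $\{1,\dots,M\}$ to each edge of $\mathbb Z^d$, and use it to join the $M$ copies of the two endpoints. This gives a cover of $\mathbb Z^d$ in which every vertex has degree $D=2d$. A bar denotes projection to $\mathbb Z^d$, and the vertices over one site form its *fibre*.

Let $\Lambda$ be a cube centred at the origin, and $o$ a vertex over the origin. For permutations $\pi$, let $Z_\Lambda(\pi)$ be the Ising partition function over $\Lambda$, at inverse temperature $\beta$, in zero field and with plus boundary condition. For $0\le n\le1$ give $\pi$ a probability proportional to $Z_\Lambda(\pi)^n$, and put

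$$m_\Lambda=\frac{\sum_\pi Z_\Lambda(\pi)^n\,\langle\sigma_o\rangle^+_{\Lambda,\pi}}{\sum_\pi Z_\Lambda(\pi)^n}.\tag{1}$$

The case $n=0$ is the quenched model. The case $n=1$ is the annealed model of [5]: by Wick's theorem, the diagrams containing each node $M$ times sum to a multiple of $\sum_\pi Z(\pi)$.

Write $\lambda=\tanh\beta$ and $\lambda_0=1/(D-1)$. Let $b_\ell$ count the closed non-backtracking walks of length $\ell$ from the origin of $\mathbb Z^d$ whose first and last edges differ. Define

$$\kappa_n=\frac{D-2}{D-1}\sum_{\ell\ge4}b_\ell\,\lambda_0^\ell\,(1+\lambda_0^\ell)^{n-1}.\tag{2}$$

**Theorem.** *Fix $d\ge3$, $n\in[0,1]$ and $s\in\mathbb R$, and let $\lambda=\lambda_0(1+s/M)$. For all sufficiently large $M$:*

*(i) if $s<\kappa_n$, then $m_\Lambda\to0$ as $\Lambda\uparrow\mathbb Z^d$;*

*(ii) if $s>\kappa_n$, then $\liminf_\Lambda m_\Lambda>0$.*

*In particular, the almost sure critical point of the cover built from independent uniform permutations satisfies*

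$$\tanh\beta_c(M)=\frac1{2d-1}+\frac1M\,\frac{2d-2}{(2d-1)^2}\sum_{\ell\ge4}\frac{b_\ell}{1+(2d-1)^\ell}+o\Big(\frac1M\Big).\tag{3}$$

We first bound the error in the BP equations on an arbitrary graph, and then study the geometry of the covers. Below $\kappa_n$, short cycles absorb enough magnetisation to make it decay. Above $\kappa_n$, a weak field produces a positive profile on the scale $\sqrt M$, and the field can be traded for a small change of temperature. A block argument gives the infinite-volume statements. The last two ideas have precedents in [18] and [17].

We begin with a finite graph $\mathcal G$ of degrees $D_u\le D$, with coupling $\beta$ and fields $h_u\ge0$. We use the Griffiths and FKG inequalities, the GHS concavity of the magnetisation, and Newman's inequality [15]. The last states that in any zero-field ferromagnet, for a list $A$ of odd length,

$$\langle\sigma_v\sigma_A\rangle\le\sum_{w\in A}\langle\sigma_v\sigma_w\rangle\langle\sigma_{A\setminus w}\rangle,\qquad\sigma_A=\prod_{w\in A}\sigma_w .\tag{4}$$

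Fields are included through a ghost spin.

An oriented edge $e$ runs from $e^-$ to $e^+$, and $-e$ is its reverse. An edge $f$ *follows* $e$ if $f^-=e^+$ and $f\ne-e$. Put

$$m_u=\langle\sigma_u\rangle,\quad x(e)=\langle\sigma_{e^+}\rangle_{\mathcal G\setminus e},\quad\chi_e=\langle\sigma_{e^-}\sigma_{e^+}\rangle_{\mathcal G\setminus e},\quad\tau_e=\frac{\sigma_{e^+}-\lambda\sigma_{e^-}}{1-\lambda^2}.$$

We normalise the edge weights as $1+\lambda\sigma_{e^-}\sigma_{e^+}$. Then $Z_{\mathcal G}=(1+\lambda\chi_e)Z_{\mathcal G\setminus e}$, and multiplying the weight of $e$ by $\tau_e$ gives $\sigma_{e^+}$. Hence

$$\langle\tau_e\rangle=\frac{x(e)}{1+\lambda\chi_e},\qquad\langle\sigma_{e^-}\sigma_{e^+}\rangle=\frac{\lambda+\chi_e}{1+\lambda\chi_e}.\tag{5}$$

The linearised BP operator is defined by

$$(1-\lambda^2)\,\mathcal Hm(u)=\lambda\sum_{v\sim u}(m_u-m_v)+(1-\lambda)\big(1-(D_u-1)\lambda\big)m_u .\tag{6}$$

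Equivalently, $\mathcal Hm(u)=m_u-\lambda\sum_{e^-=u}\langle\tau_e\rangle$. Parts (a)–(c) of the next lemma are variants of known bounds [9, 16]. Part (d) supplies the opposite bound, with the correct one-loop coefficient.

**Lemma 1.** *(a) For every $u$,*

$$m_u\le\tanh\Big(h_u+\sum_{e^-=u}\operatorname{artanh}\big(\lambda x(e)\big)\Big)\le h_u+\lambda\sum_{e^-=u}x(e).\tag{7}$$

*(b) If $u$ lies in an induced subgraph $S$ that carries no field, then*

$$m_u\le\lambda\sum_{f\text{ leaving }S}\langle\sigma_u\sigma_{f^-}\rangle_S\,x(f).\tag{8}$$

*(c) For $u\ne v$,*

$$\langle\sigma_u\sigma_v\rangle\le h_um_v+\lambda\sum_{w\sim u}\langle\sigma_w\sigma_v\rangle_{\mathcal G\setminus u}.\tag{9}$$

*(d) Let $\theta=\tanh h_u$, $x_u^*=\max_{e^-=u}x(e)$ and $W_u=\sum_{e^-=u}\lambda\chi_e/(1+\lambda\chi_e)$. Then*

$$\theta-\big(2\theta+(D-2)\lambda x^*_u\big)W_u\le\mathcal Hm(u)\le\theta .\tag{10}$$

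*Proof.* (a) Restore the edges at $u$ one at a time. Let $a,b$ be the magnetisations at $u,w$ just before $e=(u,w)$ is restored. By FKG the new magnetisation at $u$ is at most $(a+\lambda b)/(1+\lambda ab)$. Moreover $b\le x(e)$. The addition formula and subadditivity of $\tanh$ give (7).

(b) Expand the weights of the edges leaving $S$. For a set $A$ of such edges, let $A^\mp$ list their inner and outer ends. Then

$$m_u=\frac1{\mathcal Z}\sum_A\lambda^{|A|}\langle\sigma_u\sigma_{A^-}\rangle_S\langle\sigma_{A^+}\rangle_{\mathcal G\setminus S},$$

where $\mathcal Z$ is the same sum without $\sigma_u$. Apply (4) inside $S$. The terms pairing $u$ with $f^-$ sum to $\lambda\langle\sigma_u\sigma_{f^-}\rangle_S\,x(f)\,Z_{\mathcal G\setminus f}/Z_{\mathcal G}$, and the last ratio is at most one.

(c) Expand the weights of the edges at $u$, including the ghost edge, and sum over $\sigma_u$. The numerator runs over odd sets of neighbours and the denominator over even sets. Apply (4) in $\mathcal G\setminus u$ to each term of the numerator.

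(d) For a set $A$ of neighbours of $u$ put $a_A=\lambda^{|A|}\langle\sigma_A\rangle_{\mathcal G\setminus u}$, and let $\mathcal Z=\sum_{\rm even}a_A+\theta\sum_{\rm odd}a_A\ge1$. Expanding at $u$ gives

$$\mathcal Z\,\mathcal Hm(u)=\theta\sum_{\rm even}(1-|A|)a_A-\sum_{\rm odd}(|A|-1)a_A,$$

$$\mathcal ZW_u=\sum_{\rm even}|A|a_A+\theta\sum_{\rm odd}|A|a_A\ge\mathcal Z-1 .$$

The upper bound follows at once. The even sum in the first line is at least $1-\mathcal ZW_u\ge\mathcal Z(1-2W_u)$. Finally, (4) with $v$ the ghost gives

$$\sum_{\rm odd}(|A|-1)a_A\le\sum_{\rm even}|A|a_A\sum_{w\sim u,\ w\notin A}\lambda\langle\sigma_w\rangle_{\mathcal G\setminus u}\le(D-2)\lambda x_u^*\,\mathcal ZW_u .\qquad\square$$

Applied in $\mathcal G\setminus e$ with $u=e^+$, parts (a) and (b) also bound $x(e)$, with the edge $-e$ omitted from the sums.

We now turn to the hypercubic lattice. Let $Q$ be the transition matrix of the non-backtracking walk on the oriented edges of the cover, and $\bar Q$ that on $\mathbb Z^d$. For fixed $e$, put $E_j(f)=(D-1)^jQ^j(e,f)$ and $F_j(v)=\sum_{f^+=v}E_j(f)$. With $\mathsf A$ the adjacency matrix,

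$$F_{j+1}=\mathsf AF_j-(D-1)F_{j-1}\quad(j\ge1),\qquad E_{j+1}(f)=F_j(f^-)-E_j(-f).\tag{11}$$

On $\mathbb Z^d$ the characteristic equation is $z^2-2z\sum_\alpha\cos p_\alpha+D-1=0$. Its roots have modulus less than $D-1$ except at $p=0$ and $p=(\pi,\dots,\pi)$. Near $0$ the larger root is $(D-1)\big(1-|p|^2/(D-2)+O(|p|^4)\big)$. Fourier inversion therefore gives the usual local central limit theorem, with period two. In particular $\bar Q^j\le Cj^{-d/2}$, so (2) converges.

Let $R=\lfloor\sqrt{\log M}\rfloor$. Cycles are always simple. A cycle of the cover is *isolated* if its $R$-neighbourhood contains no other cycle. An edge $f$ *enters* a cycle if $f^+$ lies on it and $f$ does not. Let $N_\ell(\bar f)$ count the edges over $\bar f$ that enter an isolated cycle of length $\ell$, and put

$$\nu_\ell=\frac{D-2}{2D}\,b_\ell\,(1+\lambda_0^\ell)^n .$$

For a cube $B$, write $aB$ for the concentric cube of $a$ times the radius.

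**Lemma 2.** *Let $B$ have radius between $\sqrt M$ and $3M^2$, with $3B\subset\Lambda$. Condition on all permutations outside $3B$. The following hold as $M\to\infty$, uniformly in $\Lambda$ and in the conditioning.*

*(a) With probability tending to one, for all $e$ over $B$, all $f$ and all $j\le\sqrt M$,*

$$|Q^j(e,f)-M^{-1}\bar Q^j(\bar e,\bar f)|\le Ce^{-cj}.\tag{12}$$

*(b) Fix $\ell$. Prescribe polynomially many weight functions on the oriented edges of $2B$, with $0\le w\le M^{-1/4}$ and $\sum w\le1$. With probability tending to one, $N_\ell\le\log M$ throughout $2B$, and all these functions satisfy*

$$\sum_{\bar f}w(\bar f)\big(N_\ell(\bar f)-\nu_\ell\big)=o(1).\tag{13}$$

*(c) Suppose the radius is $(K+o(1))\sqrt M$, and measure sites from the centre of $B$. Let $n_\ell(r)$ count pairs of a vertex over $r$ and an $\ell$-cycle over $B$ through it. Then, weakly in probability as finite measures on $\mathbb R^d\times\mathbb N$,*

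$$M^{-d/2}\sum_{r\in B}\sum_{\ell\le M/2}\lambda_0^\ell\,n_\ell(r)\,\delta_{(r/\sqrt M,\,\ell)}\longrightarrow\tfrac12b_\ell\lambda_0^\ell(1+\lambda_0^\ell)^n\,\mathbf 1_{[-K,K]^d}(\xi)\,d\xi .\tag{14}$$

*Proof.* Composing one permutation with a transposition removes two edges and adds two. It changes $Z_\Lambda^n$ by a factor at most $(1+\lambda)^2\le3/2$. So, given the other permutations and $j$ values of this one, any further prescribed value has probability at most

$$\frac3{2(M-j)}.\tag{15}$$

In particular, an exploration revealing $M^{o(1)}$ edges creates a new cycle with probability at most $M^{-1+o(1)}$.

(a) We use the standard counting proof of expansion [20]. Around a site $r\in2B$ take a cube of fixed size, a spanning tree of it, and $J=8d+8$ of its edges outside the tree. These edges define closed walks from $r$, and hence permutations $\rho_1,\dots,\rho_J$ of its fibre. Given the permutations on the tree, the $\rho_i$ obey (15).

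Let $S$ be a subset of the fibre with $|S|=k\le M/2$. For a small absolute $\varepsilon$, the event $|\rho_i(S)\setminus S|\le\varepsilon k$ has conditional probability at most

$$\binom k{\lfloor\varepsilon k\rfloor}\Big(\frac{3k}{2M}\Big)^{(1-\varepsilon)k}\le(k/M)^{k/4}.$$

The probability that this happens for some nonempty $S$ and all $i$ is at most $\sum_k\binom Mk(k/M)^{Jk/4}=O(M^{-2d-1})$. Thus with probability tending to one it happens at no site of $2B$.

Let $F$ be supported over $2B$, with zero sum on every fibre. Cheeger's inequality bounds $\sum_{\bar u=r}F(u)^2$ by $C\sum_i\sum_{\bar u=r}(F(\rho_iu)-F(u))^2$. Expanding along the closed walks and summing over $r$ gives $\|F\|^2\le C\langle F,(D-\mathsf A)F\rangle$. The cover is bipartite, so the same holds for $D+\mathsf A$. The compression of $\mathsf A$ to such functions therefore has norm at most $D-c$.

Subtracting fibre averages commutes with (11). For $|a|\le D-c$, the roots of $z^2-az+D-1$ have modulus at most $D-1-c'$. The centred part of $F_j$ thus has norm at most $C(D-1)^je^{-cj}$. The second relation in (11) transfers this bound to $E_j$ pointwise, which proves (12).

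(b) Condition on all permutations farther than $3R$ from $\bar f$. Take one of the $b_\ell$ closed walks from $\bar f^+$, and lift it from a vertex $u$. With probability $1-o(1)$ its first $\ell-1$ steps are self-avoiding. Condition on them, and let $v$ be their endpoint.

The last step takes $v$ to some $u'$, and some $v'$ to $u$. Replace the edges $vu',v'u$ by $vu,v'u'$. This map $\pi\mapsto\pi'$ is $(M-O(1))$-to-one onto the configurations in which the cycle closes. The probability of closing is therefore

$$\frac{\mathbb E\big[(Z_\Lambda(\pi')/Z_\Lambda(\pi))^n\big]}{M-O(1)}.$$

The ratio is bounded, and with probability $1-o(1)$ the $R$-ball around $u$ in $\pi$ is a tree. In that case deleting the two edges separates $\{u,v\}$, $u'$ and $v'$ within the ball. The iterates of $x\mapsto\tanh((D-1)\operatorname{artanh}\lambda_0x)$ tend to zero. So by (7) and continuity, a plus boundary condition on the ball magnetises these four spins by $o(1)$. By monotone coupling, their joint law is within $o(1)$ of the law with free boundary condition. Hence

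$$\frac{Z_\Lambda(\pi')}{Z_\Lambda(\pi)}=\frac{\langle(1+\lambda\sigma_u\sigma_v)(1+\lambda\sigma_{u'}\sigma_{v'})\rangle}{\langle(1+\lambda\sigma_v\sigma_{u'})(1+\lambda\sigma_{v'}\sigma_u)\rangle}=1+\lambda_0^\ell+o(1),$$

where the averages are taken with both edges deleted.

Given that the cycle closes, it is isolated with probability $1-o(1)$. Each cycle through $u$ arises from two walks. By symmetry, a fraction $(D-2)/D$ of the walks neither start nor end along the edge $\pm\bar f$. So the conditional mean of $N_\ell(\bar f)$ is $\nu_\ell+o(1)$.

Isolated cycles are disjoint. By (15), the probability that $j\le\log M$ of them, of length $\ell$, meet a given fibre is at most $C^j/j!$. Thus $N_\ell\le\log M$ fails with probability smaller than any power of $M$.

Now split the edges into $O(R^d)$ classes with mutual distances above $10R$. In each class apply Azuma's inequality to $\min(N_\ell,\log M)$. A fixed deviation in (13) then has probability at most $\exp(-M^{1/5})$ for the truncated variables, and a union bound finishes (b).

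(c) For fixed $\ell$, the non-isolated cycles have mean number $o(1)$ per site. Away from the boundary, the isolated ones contribute $(D-2)^{-1}\sum_{\bar f^+=r}N_\ell(\bar f)$ to $n_\ell(r)$. So (b) gives convergence for each $\ell$. Applying (15) to the closing step gives $\mathbb E\,n_\ell(r)\le Cb_\ell$ for all $\ell\le M/2$. Since $\sum b_\ell\lambda_0^\ell<\infty$, the tails in $\ell$ are uniformly small in mean. $\square$

With these tools we can treat the high-temperature side. Write $\mu=(D-1)\lambda=1+s/M$.

**Proposition 3.** *Let $s<\kappa_n$, and let $B$ in Lemma 2 have radius $3M^2$. With conditional probability tending to one, $\langle\sigma_u\rangle_B^+\le e^{-cM}$ for every $u$ over $\frac13B$.*

*Proof.* Put $k_\ell=2(1+\lambda_0)\lambda_0^\ell/(1+\lambda_0^\ell)$, which is less than $\frac12$ for $\ell\ge4$. Then $\sum_\ell k_\ell\nu_\ell=\kappa_n$. Choose $\ell_0$ and $\alpha\in(0,1)$ such that $\kappa'=\sum_{\ell\le\ell_0}k_\ell\nu_\ell$ satisfies $\alpha\kappa'>s$.

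Call an isolated cycle of length at most $\ell_0$ a *trap*. Let $k(e)=k_\ell$ if $e$ enters a trap of length $\ell$, and $k(e)=0$ otherwise.

Consider edges that do not lie on traps and are farther than $\ell_0+1$ from the boundary. For these, (8) gives $x\le\tilde Qx$, with $\tilde Q$ as follows. If $e$ enters no trap, take $S=\{e^+\}$, so that $\tilde Q(e,\cdot)=\mu Q(e,\cdot)$. If $e$ enters a trap, take $S$ to be the trap. In both cases only edges off the traps occur on the right.

On an $\ell$-cycle the correlation at distance $j$ is $(\lambda^j+\lambda^{\ell-j})/(1+\lambda^\ell)$. The row sum of $\tilde Q$ at an entering edge is therefore

$$\lambda\Big[(D-2)\frac{1+\lambda}{1-\lambda}\,\frac{1-\lambda^\ell}{1+\lambda^\ell}-1\Big]=1-k_\ell+O(1/M).\tag{16}$$

Let $T=\lfloor\sqrt M\rfloor$ and

$$\Phi=1-\alpha\sum_{j=0}^{T-1}\Big(1-\frac jT\Big)Q^jk .$$

By isolation, a non-backtracking walk makes at most one entry into a trap in $R/2$ steps. For $R/2<j\le T$, Lemma 2 gives $Q^jk\le C(M^{-1}+j^de^{-cj})\log M$, and these terms sum to $o(1)$. Hence $\frac13\le\Phi\le1$, and $\Phi=1-\alpha k_\ell-o(1)$ on entering edges. Since $\alpha<1$, (16) shows that $\tilde Q\Phi\le(1-c)\Phi$ there.

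Where $k=0$, telescoping gives

$$Q\Phi=\Phi-\frac\alpha T\sum_{j=1}^TQ^jk\le\Phi-\frac{\alpha\kappa'-o(1)}M .$$

Here we used (12), and (13) with the weights $T^{-1}\sum_{\log^2M\le j\le T}\bar Q^j(\bar e,\cdot)$. These weights are $O(1/T)$ and have total mass $1-o(1)$. As $\alpha\kappa'>s$, we get $\tilde Q\Phi\le(1-c/M)\Phi$ in both cases.

Start from $x\le3\Phi$ and iterate $\lfloor M^2/(\ell_0+1)\rfloor$ times. This gives $x\le e^{-cM}$ on the edges off the traps over $\frac12B$. One more use of (8) bounds the magnetisations. $\square$

The low-temperature side requires more work. Consider a sequence of covers with $M\to\infty$, and cubes $B$ of radius $(K+o(1))\sqrt M$. Call the sequence *regular* if (12) holds and the convergence (14) holds deterministically.

**Proposition 4.** *Let $\kappa_n<s_1<s_2$. There are $K_0,c_0>0$ with the following property. For every regular sequence with $K\ge K_0$, one can choose $s=s_M\in[s_1,s_2]$ so that, in the free random-cluster measure over $B$ and with probability tending to one:*

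- *one cluster contains a fraction at least $c_0M^{-1/2}$ of the vertices over $\frac12B$;*
- *every other cluster contains a fraction $o(M^{-1/2})$ of them.*

*Proof.* Let $\mathcal G$ be the cover of $B$, with free boundary condition and uniform field $h=\eta M^{-3/2}$. Fix $\eta,\delta\in(0,\frac14]$. The labels $0$ and $h$ indicate the field, which is $h$ unless stated otherwise.

Constants $C$ do not depend on $K,\eta,\delta$, while $C_K$ may depend on $K$. Terms $o(1)$ refer to $M\to\infty$ with these three parameters fixed. They are uniform in $s\in[s_1,s_2]$ and in the vertices and edges.

Define step functions, vanishing outside the rescaled cube, by

$$\phi_M\Big(\frac r{\sqrt M}\Big)=\frac1{\sqrt M}\sum_{\bar u=r}m_u,\qquad G^h\Big(\frac r{\sqrt M},\frac{r'}{\sqrt M}\Big)=\frac1M\sum_{\bar u=r,\ \bar v=r'}\langle\sigma_u\sigma_v\rangle_h ,$$

and define $G^0$ in the same way. Write $\mathrm{Av}=D^{-1}M^{-1-d/2}\sum_e$, the sum being over oriented edges of $\mathcal G$.

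*Step 1: a priori bounds.* By (7), the largest $x(e)$ satisfies $\operatorname{artanh}x\le h+(D-1)\operatorname{artanh}\lambda x$. Thus $cx^3\le h+sx/M$, and all $x(e)$ and $m_u$ are at most $CM^{-1/2}$.

By GHS, $\sum_u\mathrm{Cov}_h(\sigma_u,\sigma_v)\le m_v/h\le CM/\eta$. Since $d\ge3$, any weights $0\le a_u=O(M^{-1-d/2})$ satisfy

$$\sum_ua_u\langle\sigma_u\sigma_v\rangle_0\le\sum_ua_u\langle\sigma_u\sigma_v\rangle_h=m_v\sum_ua_um_u+o(1/M).\tag{17}$$

In particular $G^h-\phi_M\otimes\phi_M\to0$ in $L^1$.

*Step 2: path expansion.* Put $t=\lfloor\delta M\rfloor$ and $q=t^{-1}\sum_{t\le j<2t}\bar Q^j$. By the local limit theorem, the laws of $\bar f^+$ and $\bar f^-$ under $q(\bar e,\cdot)$ both equal

$$M^{-d/2}\Big[p_\delta\big((r-\bar e^+)/\sqrt M\big)+o(1)\Big].$$

Here $p_\delta(\xi)=\delta^{-d/2}p_1(\xi/\sqrt\delta)$, and $p_1$ is a smooth, positive mixture of centred Gaussian densities.

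Let $Q_B$ be $Q$ killed on leaving $B$. Applying (12) to the last $\lceil\log^2M\rceil$ steps gives

$$\frac1t\sum_{t\le j<2t}\mu^jQ_B^j(e,f)\le e^{C\delta}\,\frac{q(\bar e,\bar f)}M+Ce^{-c\log^2M}.\tag{18}$$

For $e=(v,u)$, iterate (9) $j$ times in $\mathcal G\setminus e$, starting at $u$. This generates self-avoiding paths, and those that reach $v$ close a cycle through $e$. The field terms total at most $j\mu^jhm_v\le C\delta/M$. Averaging over $t\le j<2t$, we obtain for either value of the field

$$\chi_e\le\sum_{\gamma\ni e}\lambda^{|\gamma|-1}+e^{C\delta}\sum_{f\ne\pm e}\frac{q(\bar e,\bar f)}M\langle\sigma_{f^+}\sigma_v\rangle_{\mathcal G\setminus\{e,f\}}+\frac{C\delta+o(1)}M .\tag{19}$$

The first sum is over cycles in $\mathcal G$ of length at most $M/2$. Write $\phi_M^\delta=p_\delta*\phi_M$, evaluated at $\bar u/\sqrt M$. By (17),

$$\chi_e\le\sum_{\gamma\ni e}\lambda^{|\gamma|-1}+\frac CM\big(\phi^\delta_M+\delta+o(1)\big).\tag{20}$$

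Since $\lambda^{|\gamma|}\le C\lambda_0^{|\gamma|}$, regularity gives $\mathrm{Av}\,\chi_e=O(1/M)$.

Next iterate $x\le h+\mu Q_Bx$, which follows from (7), and use (18). By (5) and the bound on $\mathrm{Av}\,\chi_e$, the final $x(f)$ may be replaced by $\langle\tau_f\rangle$ with total error $o(M^{-1/2})$. The local limit theorem then gives

$$\sqrt M\,x(e)\le\frac{\phi_M^\delta}{1+\lambda_0}+C\delta+o(1).\tag{21}$$

Here and below, boundary sites form a fraction $O(M^{-1/2})$ of $B$ and contribute $o(1)$.

*Step 3: the profile is bounded below.* Take $s=s_1$, and let $\phi$ be any weak-$*$ limit point of $\phi_M$ in $L^\infty$. Along the subsequence, $\phi_M^\delta\to p_\delta*\phi$ uniformly. By (20) and subadditivity of $z/(1+z)$,

$$\sum_{\bar u=r}W_u\le2\sum_{\ell\le M/2}n_\ell(r)\frac{\lambda^\ell}{1+\lambda^\ell}+C\big(\phi_M^\delta+\delta+o(1)\big).$$

Let $\psi\ge0$ be smooth and compactly supported in $\Omega=(-K,K)^d$. Multiply the lower bound in (10) by $M^{(1-d)/2}\psi(\bar u/\sqrt M)$ and sum over $u$. Use (6), (14) and (21), let $M\to\infty$, and then let $\delta\to0$. In the sense of distributions on $\Omega$ this gives

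$$-\lambda_0\Delta\phi-(1-\lambda_0)s_1\phi\ge(1-\lambda_0^2)\Big[\eta-\frac{\kappa_n\phi}{1+\lambda_0}-C\phi^2\Big].$$

With $\epsilon=s_1-\kappa_n>0$ and $\mathcal L=-\Delta/(D-2)$, it follows that

$$\mathcal L\phi\ge\eta+\epsilon\phi-C_1\phi^2 .\tag{22}$$

Take a ball, with closure in $\Omega$, on which $\mathcal L$ has principal Dirichlet eigenvalue $\epsilon/2$. Let $\varphi$ be the positive eigenfunction with maximum one. Choose $b$ so large that $H(z)=(b+\epsilon)z-C_1z^2$ increases on $[0,\|\phi\|_\infty]$. Since $\phi\ge0$, the maximum principle gives $\phi\ge(\mathcal L+b)^{-1}(\eta+H(\phi))$ on the ball, where the inverse has Dirichlet boundary condition.

If $\phi\ge a\varphi$ with $0\le a\le\epsilon/(2C_1)$, then $H(\phi)\ge(b+\epsilon/2)a\varphi$. Therefore

$$\phi\ge\Big(a+\frac\eta{b+\epsilon/2}\Big)\varphi .$$

Starting from $a=0$, we reach $\phi\ge\epsilon\varphi/(2C_1)$. Let $K_0\ge2$ exceed twice the radius of the ball. Moving the ball shows that $\phi\ge4c_0$ almost everywhere on $\frac12\Omega$, where $c_0=\epsilon/(16C_1)$. This constant does not depend on $\eta$. Since $\phi_M$ increases with $s$, the bound holds for limit points along any choice of $s\in[s_1,s_2]$.

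*Step 4: removing the field.* By Step 1,

$$0\le\log\frac{Z(\beta,h)}{Z(\beta,0)}\le C\eta M^{-2}|\mathcal G| .$$

The $\beta$-derivative of this logarithm is the sum over edges of $\langle\sigma_u\sigma_v\rangle_h-\langle\sigma_u\sigma_v\rangle_0$. The allowed range of $\beta$ has length of order $1/M$. By (5) and the mean value theorem, some $s\in[s_1,s_2]$ therefore satisfies

$$M\,\mathrm{Av}\,(\chi_e^h-\chi_e^0)\le C_K\eta .\tag{23}$$

Fix this $s$. Every term in (23) is nonnegative. We may thus replace $\mathrm{Av}$ by $\mathrm{Av}'$, which omits the edges on cycles of length at most a fixed $\ell_0$. These edges form a fraction $O(1/M)$ of all edges. We estimate the two terms separately.

Multiply the upper bound in (10) by $m_u$ and sum over $u$. By (6), this gives $\mathrm{Av}\,(m_{e^+}-m_{e^-})^2=O(M^{-2})$. By FKG and (5),

$$\chi_e^h\ge\langle\tau_e\rangle\langle\tau_{-e}\rangle\ge\frac{m_{e^+}^2}{(1+\lambda)^2}-CM^{-1/2}|m_{e^+}-m_{e^-}| .$$

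The Cauchy–Schwarz inequality now yields

$$M\,\mathrm{Av}'\chi_e^h\ge(1+\lambda_0)^{-2}\int\phi_M^2-o(1).\tag{24}$$

For $\chi_e^0$ we use (19). By (14), its cycle sum contributes at most $\varepsilon(\ell_0)+o(1)$ to $M\,\mathrm{Av}'\chi^0_e$, where $\varepsilon(\ell_0)\to0$ as $\ell_0\to\infty$. The second sum is nonnegative, so there we restore the omitted edges $e$. For $f\ne\pm e$,

$$\langle\tau_f\tau_{-e}\rangle=\frac{Z_{\mathcal G\setminus\{e,f\}}}{Z_{\mathcal G}}\,\langle\sigma_{f^+}\sigma_v\rangle_{\mathcal G\setminus\{e,f\}},$$

and the ratio lies between $1-\chi_e-\chi_f$ and $1$. By (17) and $\mathrm{Av}\,\chi_e=o(1)$, replacing the last factor by $\langle\tau_f\tau_{-e}\rangle_0$ changes our bound by $o(1)$. Adding the terms $f=\pm e$ changes it by $O(M^{-d/2})$.

Now expand both factors $\tau$ and apply the local limit theorem to each of the four terms. The errors are again controlled by (17). The four coefficients sum to $(1+\lambda)^{-2}$, so

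$$M\,\mathrm{Av}'\chi_e^0\le(1+\lambda_0)^{-2}\iint p_\delta(\xi-\xi')G^0(\xi,\xi')+C_K\delta+\varepsilon(\ell_0)+o(1).\tag{25}$$

By Step 1 and Young's inequality, $\iint p_\delta G^h\le\int\phi_M^2+o(1)$. Combining this with (23)–(25), and letting $\ell_0\to\infty$ after $M$, we find

$$\iint p_\delta(\xi-\xi')\,(G^h-G^0)(\xi,\xi')\le C_K(\delta+\eta)+o(1).\tag{26}$$

The integrand is nonnegative by Griffiths' inequality.

*Step 5: absence of domain walls.* Divide $\frac12B$ into $J^d$ cubes, equal up to rounding, and take $\delta=\eta=J^{-2}$. Let $X_i$ be $\sqrt M$ times the average spin over cube $i$, and put $U_i=\langle X_i\rangle_h$. For large $M$, Steps 1 and 3 give $3c_0\le U_i\le C$ and $\mathrm{Var}_hX_i=o(1)$.

Let $Y_i$ be $X_i/U_i$ truncated to $[-1,1]$. By FKG, $\langle(X_i-U_i)_+^2\rangle_0\le\mathrm{Var}_hX_i$. Together with spin-flip symmetry, this gives $\langle(X_i-U_iY_i)^2\rangle_0=o(1)$.

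Put $d_{ij}=1-\langle Y_iY_j\rangle_0$. Between adjacent cubes $p_\delta\ge J^d/C_K$, so (26) implies

$$J^{-d}\sum_{i\sim j}d_{ij}\le C_KJ^{-2}+o(1).$$

The $d_{ij}$ obey the triangle inequality, because $b(a+c)\le1+ac$ for $a,b,c\in[-1,1]$. Join any two distinct cubes by changing one coordinate at a time. Each adjacent pair is used by at most $CJ^{d+1}$ of these paths. Hence

$$J^{-2d}\sum_{i,j}d_{ij}\le C_K/J+o(1).$$

Let $X$, $U$ and $\tilde X$ be the volume-weighted averages of $X_i$, $U_i$ and $U_iY_i$. Then $|\tilde X|\le U$ and $\langle U^2-\tilde X^2\rangle_0\le C_K/J+o(1)$. Consequently $\langle(|X|-U)^2\rangle_0\le C_K/J+o(1)$.

The variable $X$ is $\sqrt M$ times the average spin over $\frac12B$, and it does not depend on $J$. As $J$ is arbitrary, there are $s_M\in[s_1,s_2]$ and $U_M\ge3c_0$ such that

$$\langle(|X|-U_M)^2\rangle_0\to0 .\tag{27}$$

*Step 6: clusters.* In the random-cluster representation, $X=\sum_i\pm a_i$ with independent signs. Here $a_1\ge a_2\ge\dots$ are $\sqrt M$ times the fractions of the vertices over $\frac12B$ that lie in the various clusters.

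Let $Y$ and $Y'$ be the sums over odd and even $i$. The variables $Y+Y'$ and $Y-Y'$ both have the law of $X$, and their moduli differ by $2\min(|Y|,|Y'|)$. So (27) gives $\mathbb E\min(Y^2,Y'^2)\to0$.

Given the clusters, $Y$ and $Y'$ are independent. Each has variance at least $\frac12\sum_{i\ge2}a_i^2$, and fourth moment at most three times its squared variance. The Paley–Zygmund inequality then shows that $\mathbb E\sum_{i\ge2}a_i^2\to0$. Hence $a_2\to0$ and, by (27), $a_1-U_M\to0$ in probability. $\square$

It remains to pass from finite cubes to the whole lattice.

*Proof of the theorem.* Attach independent heat-bath update sequences to the edges and couple from the past [19]. This realises the free and wired random-cluster configurations over every cube, at every $\beta$, as functions of the permutations and updates on the edges meeting that cube. The configurations increase with $\beta$. Over a subcube, the wired configuration $\omega_\Lambda$ of $\Lambda$ lies between the free and wired configurations of the subcube. Moreover, $m_\Lambda$ is the probability that $\omega_\Lambda$ joins $o$ to the boundary.

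We use blocks centred at the sites $Lz$, $z\in\mathbb Z^d$, keeping those at distance more than $13L$ from the complement of $\Lambda$. In each case we show that a block is good with probability at least $1-\varepsilon_M$, given the states of all blocks beyond a fixed distance in $z$. Here $\varepsilon_M\to0$ uniformly in $\Lambda$. Any $j$ given blocks are then all bad with probability at most $\varepsilon_M^{cj}$, so the Peierls argument applies.

(i) Take $L=M^2$, and let $B_z$ have radius $3L$. Call $z$ good if the wired configuration over $B_z$ joins no vertex over $\frac13B_z$ to its boundary. Proposition 3 and a union bound give the required estimate. An open path in $\omega_\Lambda$ from $o$ to the boundary forces a chain of bad blocks whose length tends to infinity with $\Lambda$. For large $M$, therefore, $m_\Lambda\to0$.

(ii) Choose $\kappa_n<s_1<s_2<s$, and constants $K_0,c_0$ valid for both intervals $[s_1,s_2]$ and $[s_2,s]$. Put $L=\lceil K_0\sqrt M\rceil$, and let $B_z$ and $B_z'$ have radii $2L$ and $4L$. Call a cluster over either cube *large* if it has at least $c_0\sqrt M\,L^d$ vertices over the concentric cube of half the radius. Call $z$ good if both of the following hold:

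- the free configuration over $B_z$, at a parameter in $[s_1,s_2]$, has a large cluster;
- the free configuration over $B_z'$, at a parameter in $[s_2,s]$, has at most one large cluster.

The two parameters are chosen, as functions of the permutations in $B'_z$, to maximise the probabilities of these events.

Suppose the required estimate failed along some sequence of values of $M$, cubes $\Lambda$ and conditionings. By Lemma 2, the covers of $B_z$ and $B_z'$ would be almost surely regular along a subsequence. Proposition 4 and bounded convergence would then give a contradiction.

If $z$ and $z'$ are good neighbours, then $B_{z'}\subset B_z'$ and $\frac12B_{z'}\subset\frac12B_z'$. The large clusters over $B_z$ and $B_{z'}$ thus lie in the unique large cluster over $B_z'$, and are connected in $\omega_\Lambda$. So, with probability at least $\frac12$, some vertex over $B_0$ is joined to the layer within distance $CL$ of the boundary of $\Lambda$.

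Condition on the cover and on the edges outside this layer. Each remaining edge is open with conditional probability at least $\lambda$, so the path extends to the boundary with probability at least $\lambda^{CL}$. Finally, $m_u\ge\lambda m_v$ for neighbours, by Griffiths' inequality, and the vertices of a fibre are exchangeable. Hence $m_\Lambda$ is bounded below by a positive constant independent of $\Lambda$.

For $n=0$, let $\beta_c$ be the infimum of the $\beta$ at which the plus state has nonzero magnetisation at some vertex. It is a translation-invariant function of independent permutations, and so is almost surely constant. Since $m_\Lambda$ converges to the mean magnetisation of the plus state, (i) and (ii) give (3). $\square$

Let us compare the result with the earlier calculations. The Ihara–Bass formula gives, for $0\le\lambda\le\lambda_0$,

$$\sum_\ell b_\ell\lambda^\ell=\big(1-(D-1)\lambda^2\big)\Big[\int_{[-\pi,\pi]^d}\frac{d^dp}{(2\pi)^d}\,\frac1{1-2\lambda\sum_\alpha\cos p_\alpha+(D-1)\lambda^2}-\frac1{1-\lambda^2}\Big].$$

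The right side is exactly the function $g_A(0|\lambda)$ of [5]. Therefore

$$\kappa_1=\frac{2d-2}{2d-1}\,g_A(0|\lambda_0),\qquad\kappa_0=\frac{2d-2}{2d-1}\sum_{k\ge1}(-1)^{k-1}g_A(0|\lambda_0^k)<\kappa_1 .$$

For $d=3$ these are $\kappa_1\approx0.14207$ and $\kappa_0\approx0.14202$. They differ because annealing favours each cycle of length $\ell$ by the factor $1+\lambda_0^\ell$.

The equation for the transition in [5] has the form

$$\lambda_c=\lambda_0+\frac{2d-2}{2d-1}\,\frac{\lambda_c\,g_A(0|\lambda_c)}{\mathcal N+g_A(0|\lambda_c)},$$

where $\mathcal N$ comes from the normalisation of the saddle point. With $\mathcal N$ replaced by $M$, its first-order term is exactly the annealed threshold.

Equation (3.17) of [3] reads $\lambda_c=\lambda_0\big(1+\frac{2d}{2d-1}\kappa_1\big)$. The extra factor is the one obtained by also counting closed walks whose first and last edges coincide. Including them multiplies $\sum_\ell b_\ell\lambda^\ell$ by $(1-\lambda^2)/(1-(D-1)\lambda^2)$, which equals $2d/(2d-1)$ at $\lambda_0$. Such walks do not lift to simple cycles.

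In summary, the one-loop term of the expansion around the BP solution locates the Ising transition on covers of large degree. This includes $d=3$ and $d=4$, where the one-loop correction to the susceptibility amplitude diverges [3]. The theorem gives no rate for the remainder and makes no statement about $M=1$. For $n>0$ it concerns only couplings within $O(1/M)$ of the BP point. In $d=2$ the series (2) diverges; we expect a shift of order $M^{-1}\log M$ there, but have not proved it.
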